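# Optimal Representation Distortion of Depth-$L$ Graph Neural Networks in Evolving Barabási–Albert Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The node representations of a deployed Graph Neural Network (GNN) drift as its graph grows. Lu et al. (2024) proved that this distortion is unavoidable for a single-layer graph convolutional network with randomly perturbed weights. We determine how much of it remains unavoidable when the architecture is free. We work with undirected Barabási–Albert graphs with continuous i.i.d. features, in the large-graph limit, and allow any bounded function of a node's current $L$-hop neighborhood as a model. If a fixed amount of the output variance is unexplained by the node's own feature, the mean squared distortion is at least $(CL)^{-2L}$ when the graph has doubled. Conversely, we construct a depth-$L$ GNN, DEPOT, that uses neighbors' features and whose output at a typical node never changes, except with probability $(C/L)^{2L}$. The optimal distortion is therefore $L^{-2L}$ up to a factor exponential in $L$, and distortion $\varepsilon$ takes depth $(\frac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

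## 1 Introduction

A GNN is usually trained on one snapshot of a graph and then used while the graph grows. New nodes enter the neighborhoods of old ones, so the representations of old nodes move even though their features and labels stay fixed. Lu et al. (2024) call this *representation distortion*, and its inevitability motivates their method for monitoring generalization after deployment.

Their lower bound concerns one model: a single-layer graph convolutional network (GCN) with Leaky ReLU slope $\beta$ and weights perturbed at scale $\xi$. The bound is proportional to $\beta^2\xi^4$, so it vanishes for ReLU and for unperturbed weights. It leaves open whether distortion is a defect of this architecture or a price that every GNN pays.

A model that ignores the graph has no distortion. The meaningful question is thus how stable a model of depth $L$ can be if it does use the graph. We answer it for the Barabási–Albert (BA) process, which is the synthetic model of Lu et al. Our contributions, all for undirected BA graphs with i.i.d. features, are the following.

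- We prove a lower bound for all bounded depth-$L$ models. If variance $V$ of the output is unexplained by the node's own feature, the distortion over one doubling is at least $V^4(CL)^{-2L}$ in the large-graph limit. Switching to another depth-$L$ model after deployment does not evade the bound. (see Section 2.3)
- We construct DEPOT, which identifies the edges that a node created on arrival. For node $i$ it is correct at all times simultaneously, except with probability $(C/L)^{2L}+C^Li^{-1/3}$. (see Section 3)
- We deduce the optimal depth for a target distortion, including its leading constant. We also obtain a generalization error floor for labels that do not change over time and are not determined by the node's own feature. (see Section 4)

To our knowledge, no earlier distortion bound covers all architectures of a given depth. Appendix E discusses related work.

## 2 Preliminary

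### 2.1 Notations

**Graph.** The graph $\mathcal G_t$ is an undirected multigraph on the nodes $1,\dots,t$. Node $i$ has a feature vector $x_i$ and degree $d_t(i)$. The edges that $i$ creates on arrival are its *parent edges*. Their other endpoints are its *parents*, and $i$ is their *child*.

**Model.** The *depth-$L$ view* of $i$ consists of all edges with an endpoint within distance $L-1$ of $i$, together with the features of their endpoints. It is rooted at $i$ and taken up to isomorphism, so node indices are hidden. A *depth-$L$ model* $F$ is any measurable function from views to a Euclidean space. We write $F_t(i)$ for its output at node $i$ of $\mathcal G_t$, and call $F$ *bounded* if $\|F\|\le1$, as for a softmax output.

This class contains all $L$-round message-passing networks, of any width, activation and aggregation. Degree normalization may use one extra round.

**Constants.** The letter $C$ denotes a constant that depends only on the number $m$ of edges per node. It may change from line to line.

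### 2.2 Problem Formulation

Suppose $F$ is deployed at time $n$ and a possibly different model $H$ is used at time $t\ge n$. The *distortion* is

$$\ell_{n,t}(F,H)=\frac1n\sum_{i=1}^n\mathbb E\|H_t(i)-F_n(i)\|^2 .$$

For $H=F$ this is the distortion of Lu et al., averaged over the nodes present at deployment. We measure how much $F$ uses the graph by

$$V_n(F)=\inf_\varphi\frac1n\sum_{i=1}^n\mathbb E\|F_n(i)-\varphi(x_i)\|^2 ,$$

where $\varphi$ ranges over all measurable functions. The problem is to minimize distortion at depth $L$ while $V_n(F)$ stays bounded away from zero.

### 2.3 Representation Distortion That No Architecture Avoids

**Assumption 1 (Barabási–Albert Evolution).** Fix $m\ge1$. (1) In $\mathcal G_2$, node 2 has $m$ parent edges to node 1. (2) Each node $t\ge3$ draws $m$ parent edges one after another. The $l$-th goes to $u<t$ with probability equal to the current degree of $u$ divided by $2m(t-2)+l-1$. (3) The features are i.i.d., do not change, and are independent of the edges.

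**Remark 1.** This is the sequential form of the model of Barabási and Albert (1999). The features carry no timestamps and the edges no directions. Either would reveal a node's parents and make zero distortion trivial.

**Theorem 1.** *Under Assumption 1, for each $L\ge1$ there is a sequence $\epsilon_n\to0$, depending only on $m$ and $L$, such that every bounded depth-$L$ model $F$ and every depth-$L$ model $H$ satisfy*

$$\ell_{n,2n}(F,H)\ \ge\ \frac{V_n(F)^4}{(CL)^{2L}}-\epsilon_n .$$

**Remark 2.** Theorem 1 is proved in Appendix B. The rate comes from a node with a chain of $L$ ancestors and a chain of $L$ descendants, all born at comparable times. Each chain has probability about $1/L!$, and the view does not reveal which is older. The main work is to show that a model cannot escape by treating these rare nodes differently from typical ones.

The models may depend on $n$ and may be trained on independent data. They may not be fitted to the realized graph, which an unrestricted model could memorize. Lu et al. allow more general growth processes, whereas we allow all architectures.

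## 3 Methodology

### 3.1 A Naive Way of Removing Distortion

The parents of a node never change, so a model that aggregates only over parents has no distortion. Parents can be recovered from a whole snapshot by *peeling*, that is, by repeatedly deleting the nodes of degree $m$ (Sreedharan et al., 2019).

However, a node is peeled only after all its descendants. Every node eventually gains a child, so the number of rounds needed for a given node tends to infinity. Peeling truncated at a fixed depth therefore eventually fails on every node present at deployment.

### 3.2 DEPOT: DEgree-Product OrienTation

We combine two observations. First, a parent of $i$ has $m$ parent edges leading away from $i$, while a child of $i$ has at most $m-1$. Second, degrees tend to increase along chains of ancestors and to decrease along chains of descendants.

**Messages.** Let $\max^{(m)}$ denote the $m$-th largest element of a multiset, or $0$ if there are fewer than $m$ elements. In round $j$, node $u$ sends the number $z_j(u,e)$ along each incident edge $e$, where

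$$z_1(u,e)=d_t(u),\qquad z_{j+1}(u,e)=d_t(u)\cdot{\max}^{(m)}\{z_j(w,e'):\ e'\ne e\text{ joins }u\text{ to }w\}.\tag{1}$$

**Readout.** Node $i$ selects the $m$ incident edges with the largest incoming messages in round $L-1$. It outputs $g(x_i;x_{u_1},\dots,x_{u_m})$, where $u_1,\dots,u_m$ are the other endpoints of these edges and $g$ is any function symmetric in its last $m$ arguments. If a tie makes the selection ambiguous, it selects nothing and outputs $0$. This is a depth-$L$ model, and it uses neither the time nor earlier snapshots.

**Theorem 2.** *Under Assumption 1, for all $L\ge2$ and $i\ge2$, with probability at least*

$$1-(C/L)^{2L}-C^Li^{-1/3},$$

*DEPOT of depth $L$ selects exactly the parent edges of $i$ in $\mathcal G_t$ for every $t\ge i$. On this event, its output at $i$ never changes.*

**Remark 3.** Theorem 2 is proved in Appendix C. The proof does not assume that neighborhoods are trees, which allows an infinite time horizon. One may take $g$ to be the single-layer GCN of Lu et al., with any weights. With the stated probability, DEPOT then reproduces forever the output that this GCN gave node $i$ on arrival.

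## 4 A Closer Look at Depth and Temporal Generalization

For $v\in(0,1)$, define the optimal distortion

$$\Delta(L,v)=\inf_F\ \limsup_{n\to\infty}\ \sup_{t\ge n}\ \ell_{n,t}(F,F),$$

where $F$ ranges over bounded depth-$L$ models with $\liminf_nV_n(F)\ge v$.

**Theorem 3.** *Suppose Assumption 1 holds and the features have a density. For each $v\in(0,1)$ and all $L\ge L_0(m,v)$,*

$$v^4(CL)^{-2L}\ \le\ \Delta(L,v)\ \le\ (C/L)^{2L}.$$

*As $\varepsilon\to0$, the least $L$ with $\Delta(L,v)\le\varepsilon$ is $\left(\frac12+o(1)\right)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$.*

Next, give each node a label $y_i$ with $\|y_i\|\le1$ that does not change over time, such as the subject area of a paper. The labels may depend arbitrarily on the features and the whole evolution. Define the generalization error and the unexplained label variance by

$$\mathcal E_t(F)=\frac1t\sum_{i=1}^t\mathbb E\|F_t(i)-y_i\|^2,\qquad \sigma_n^2=\inf_\varphi\frac1n\sum_{i=1}^n\mathbb E\|y_i-\varphi(x_i)\|^2 .$$

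**Theorem 4.** *Under Assumption 1, all depth-$L$ models $F,H$ satisfy*

$$\mathcal E_n(F)+\mathcal E_{2n}(H)\ \ge\ \sigma_n^8\,(CL)^{-2L}-\epsilon_n .$$

*Conversely, suppose $y_i$ is a fixed function $g$ of $x_i$ and the multiset of its parents' features, with $\|g\|\le1$. Then DEPOT with readout $g$ and depth $L\ge2$ has $\mathcal E_t\le(C/L)^{2L}+C^Lt^{-1/3}$ for every $t\ge2$.*

**Remark 4.** Theorems 3 and 4 are proved in Appendix D. They show how far the inevitability of distortion extends. On BA graphs it holds for all architectures at every fixed depth, but no positive bound holds uniformly in the depth, and neither does any bound of the form $e^{-CL}$.

## 5 Conclusions

On undirected BA graphs with continuous i.i.d. features, the least distortion of a bounded depth-$L$ model that uses the graph is $L^{-2L}$, up to a factor exponential in $L$. We have not determined the base of that exponential, and the lower bound takes $n\to\infty$ at fixed $L$. The results are theoretical, and DEPOT relies on every node creating the same known number of edges. Variable out-degrees and features that influence attachment are natural next cases.

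## References

- A.-L. Barabási and R. Albert. Emergence of scaling in random networks. *Science*, 286, 1999.
- A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- N. Berger, C. Borgs, J. Chayes and A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. *Annals of Probability*, 42, 2014.
- B. Bollobás and O. Riordan. The diameter of a scale-free random graph. *Combinatorica*, 24, 2004.
- S. Bubeck, L. Devroye and G. Lugosi. Finding Adam in random growing trees. *Random Structures & Algorithms*, 50, 2017.
- A. Contat, N. Curien, P. Lacroix, E. Lasalle and V. Rivoirard. Eve, Adam and the preferential attachment tree. arXiv:2303.04752, 2023.
- P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1, 1991.
- F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. *IEEE Transactions on Signal Processing*, 68, 2020.
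- A. Garavaglia, R. S. Hazra, R. van der Hofstad and R. Ray. Universality of the local limit of preferential attachment models. arXiv:2212.05551, 2022.
- B. Huang and T. Jebara. Loopy belief propagation for bipartite maximum weight b-matching. *AISTATS*, 2007.
- D. G. Kendall. Branching processes since 1873. *Journal of the London Mathematical Society*, 41, 1966.
- T. Li, X. Guo, W. Wang, W. Zhang and P. Jiao. When can you correct distribution drift in temporal graph generation? arXiv:2607.24662, 2026.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- B. Lu, T. Ma, X. Gan, X. Wang, Y. Zhu, C. Zhou and S. Liang. Temporal generalization estimation in evolving graphs. *ICLR*, 2024. arXiv:2404.04969.
- T. F. Móri. The maximum degree of the Barabási–Albert random tree. *Combinatorics, Probability and Computing*, 14, 2005.
- A. Shahane et al. GOTHAM: graph class incremental learning framework under weak supervision. arXiv:2504.04954, 2025.
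- J. K. Sreedharan, A. Magner, A. Grama and W. Szpankowski. Inferring temporal information from a snapshot of a dynamic network. *Scientific Reports*, 9, 2019.
- G. Timár, R. A. da Costa, S. N. Dorogovtsev and J. F. F. Mendes. Choosing among alternative histories of a tree. arXiv:2003.04378, 2020.

## Appendix A. Algorithm

**Algorithm 1 (DEPOT).** The input is a snapshot $\mathcal G_t$, integers $m$ and $L\ge2$, and a readout $g$.

1. Every node sends its degree along each incident edge.
2. For $j=1,\dots,L-2$, every node $u$ does the following.
   - It finds the $m$-th and $(m+1)$-th largest incoming messages $a$ and $b$, with $b=0$ if $d_t(u)=m$.
   - It sends $d_t(u)\,b$ along each edge whose incoming message was at least $a$, and $d_t(u)\,a$ along the others.
3. Every node applies $g$ to its own feature and the features across the $m$ edges with the largest incoming messages. It outputs $0$ if this selection is ambiguous.

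Step 2 computes (1) with $O(m)$ arithmetic operations per edge and round.

## Appendix B. Proof for Theorem 1

We pass to the local limit and show that a model with small distortion is also insensitive to the growth of only *part* of its view. A sequence of such partial growths connects a typical view to one containing a bare chain of $L$ ancestors. Finally, we exchange that chain with a chain of descendants.

Projecting $H$ onto the unit ball does not increase the distortion, so assume $\|H\|\le1$. Put $h=\frac12\log2$ and $c=2^{-(m+1)}=e^{-(2m+2)h}$.

### B.1 The Limiting Growth Process

Build a random rooted tree with birth times. Each occurrence of $\zeta$ below is a fresh $\mathrm{Exp}(1)$ variable. The root is born at time $-\zeta$. Every vertex $u$, with birth time $b_u$, receives an independent feature and independently generates:

- $m$ new parents, or $m-1$ if $u$ was itself generated as a child, each born at a time $b_u-\zeta$;
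- children, born at the jump times of a Yule process, which moves from $k$ to $k+1$ at rate $k$. The process starts at time $b_u$, from $m+1$ if $u$ was generated as a parent and from $m$ otherwise.

For $s\ge0$, let $T_s$ be the component of the root among the vertices born by time $s$. We use the following known result.

**Local limit** (Berger et al., 2014, Theorem 2.2 and Corollary 2.3, for $m\ge2$; Garavaglia et al., 2022, Theorem 1.5, model (D), for $m\ge1$). *For each fixed radius, the ball around a uniform node of $\mathcal G_n$, with node $k$ marked by $k/n$, converges in distribution to the ball around the root of $T_0$, with $u$ marked by $e^{2b_u}$.*

In our time scale, these papers describe the children as a Poisson process of intensity $\Gamma e^{s-b_u}ds$, where $\Gamma$ is Gamma distributed with shape $m$ or $m+1$. This is the classical representation of the Yule process (Kendall, 1966).

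Apply the result to $\mathcal G_{2n}$, condition on the root having mark at most $1/2$, and add $h$ to all birth times. By memorylessness the limit is $T_h$, and the nodes of $\mathcal G_n$ correspond to the vertices born by time $0$. Almost surely no vertex is born exactly at time $0$. There are countably many finite rooted graphs with flagged vertices, so the flagged balls converge in total variation. Attaching i.i.d. features does not increase that distance.

Let $x$ be the root's feature and set

$$D=\mathbb E\|F(T_0)-H(T_h)\|^2,\qquad V=\inf_\varphi\mathbb E\|F(T_0)-\varphi(x)\|^2\le1 .$$

We may restrict $\varphi$ to the unit ball. Hence $\ell_{n,2n}(F,H)-D$ and $V_n(F)-V$ tend to zero uniformly in $F$, $H$ and the feature law. It suffices to prove

$$D\ge V^4(CL)^{-2L}.\tag{2}$$

**Growth dynamics.** From now on, laws of trees include features but not birth times. A *branch* is a tree whose top vertex has an additional dangling edge, counted in its degree. Let $\nu$ be the law of the branch generated by a new parent of $u$, as it stands at time $b_u$.

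The state of each Yule process equals the degree of its vertex. Thus $T_s$ is a Markov process: every vertex gains children at a rate equal to its degree, and each child arrives with $m-1$ independent branches of law $\nu$. Disjoint parts of a tree grow independently. Write $P_s$ for this semigroup, acting on laws of trees or of branches.

Let $\mu$ be the law of $T_0$. The symbol $\pi$ means $\mu$ for rooted trees and $\nu$ for branches. Put $\pi_s=\pi P_s$, and in particular $\nu_s=\nu P_s$. Let $J(\lambda_1,\dots,\lambda_m)$ be the law of a vertex with a fresh feature, joined to independent branches with laws $\lambda_1,\dots,\lambda_m$. This vertex has a dangling edge unless it is the root. Put $J_s=J(\nu_s,\dots,\nu_s)$.

Under $\pi$, the top vertex was born an $\mathrm{Exp}(1)$ time ago with $m$ independent branches of law $\nu$. Therefore

$$\pi_s=\int_s^\infty e^{s-a}J_0P_a\,da,\qquad\text{and hence}\qquad \pi_{s+a}\le e^a\pi_s\quad(s,a\ge0).\tag{3}$$

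Inequalities between laws are inequalities between measures.

### B.2 Two Estimates on the Limit

Define $\mathcal S_0[\lambda]=\lambda$ and $\mathcal S_{k+1}[\lambda]=\mathcal S_k[J(\lambda,\nu_h,\dots,\nu_h)]$. Thus $\mathcal S_k[\lambda]$ describes a path $v_0,\dots,v_k$ starting at the root. Each of $v_0,\dots,v_{k-1}$ carries $m-1$ side branches of law $\nu_h$, and the subtree at $v_k$ has law $\lambda$.

**Lemma 1.** *Let $K_k=(k+1)!/(ch)^{k+1}$. For all $k\ge0$ and $a\ge0$, we have $\mathcal S_k[J_hP_a]\le e^aK_k\,\mu$.*

*Proof.* Starting from $J_0$, the top vertex gains no child during time $b$ with probability at least $e^{-(m+1)b}$. Hence $J_0P_b\ge e^{-(m+1)b}J_b$. For $b\le h$, (3) also gives $\nu_b\ge e^{-h}\nu_h$. Restricting the integral in (3) to $[s,h]$, we obtain for $0\le s\le h$

$$\pi_s\ge c\int_s^hJ(\nu_b,\nu_h,\dots,\nu_h)\,db,\qquad \pi_s\ge c(h-s)J_h .$$

The second inequality and (3) give $\pi_s\ge e^{-a}\pi_sP_a\ge ce^{-a}(h-s)J_hP_a$. Apply the first inequality $k$ times and then this one. With $b_0=0$,

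$$\mu\ \ge\ c^{k+1}e^{-a}\Big(\int_{0<b_1<\dots<b_k<h}(h-b_k)\,db\Big)\,\mathcal S_k[J_hP_a].$$

The integral equals $h^{k+1}/(k+1)!$. ∎

**Lemma 2.** *Under $\pi$, let $N_r$ count the vertices within distance $r$ of the top vertex. For $A\ge1$, $B=(m+1)A$ and $Q>0$,*

$$\mathbb P(N_r>Q)\le2B^r\,(e^{-A}+1/Q).$$

*Proof.* The *age* of a vertex is the time since its birth. A vertex of age $a$ generates parents of age $a'>a$ with intensity at most $me^{a-a'}$. It generates children of age $a'<a$ with mean intensity at most $(m+1)e^{a-a'}$. The age $a_0$ of the top vertex has density $e^{-a_0}$.

The exponentials telescope, so paths from the top with ages $a_0,\dots,a_j$ have mean intensity at most $(m+1)^je^{-a_j}$. The expected number of such paths with all ages at most $A$ is therefore at most $B^j$. The expected number in which only the last age exceeds $A$ is at most $B^je^{-A}$. Sum over $j\le r$, using $B\ge2$, and apply Markov's inequality. ∎

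### B.3 Partial Growth

Split a random tree into a *frozen part* $R$ and a *moving part* $U(0)$. The moving part is a union of disjoint branches, or the whole tree. Let $U(s)$ be the moving part after growing for time $s$, and let $Z_s=(R,U(s))$. Write $q(U)$ for the sum of the degrees of the vertices of $U$ at distance less than $L$ from the root.

**Lemma 3.** *Suppose the law of $Z_s$ is at most $K\mu$ for all $s\in[0,S]$, where $S>0$. Then for every $Q>0$,*

$$\mathbb E\|F(Z_S)-F(Z_0)\|\le3(1+2S\sqrt Q)\sqrt{KD}+2\,\mathbb P\big(q(U(S+h))>Q\big).$$

*Proof.* Let $R'$ be $R$ grown for time $h$, independently of the growth of $U$. Put $Y_s=(R',U(s+h))$. Given $Z_s$, the tree $Y_s$ is distributed as the result of growing all of $Z_s$ for time $h$. Hence

$$\mathbb E\|F(Z_s)-H(Y_s)\|^2\le KD\qquad(0\le s\le S).\tag{4}$$

Let $N=\lceil S\sqrt{Q/h}\rceil\le1+2S\sqrt Q$, $\delta=S/N$ and $\theta=\delta/h$. Then $\theta^2hQ\le1$. Fix $s\in\{0,\delta,\dots,S-\delta\}$.

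The part of $U$ inside the view is a nonexplosive Markov jump process with nondecreasing total rate $q$. Running it for time $h+\delta$ is the same as running it for time $h$ with all rates multiplied by $1+\theta$. On $[s,s+h]$, this change of rates has likelihood ratio

$$\rho_\theta=(1+\theta)^Me^{-\theta I},$$

where $M$ is the number of jumps and $I=\int_s^{s+h}q(U(a))\,da$. We have $\rho_\theta^2=\rho_{2\theta+\theta^2}\,e^{\theta^2I}$, and a likelihood ratio has mean at most one. It follows that $\mathbb E[\rho_\theta^2;\ q(U(s+h))\le Q]\le e$. By Cauchy–Schwarz and (4),

$$\begin{aligned}&\mathbb E\big[\|F(Z_s)-H(Y_{s+\delta})\|;\ q(U(s+\delta+h))\le Q\big]\\&\qquad=\mathbb E\big[\rho_\theta\,\|F(Z_s)-H(Y_s)\|;\ q(U(s+h))\le Q\big]\le\sqrt{eKD}.\end{aligned}$$

Combining this with (4) at time $s+\delta$ gives

$$\mathbb E\big[\|F(Z_s)-F(Z_{s+\delta})\|;\ q(U(S+h))\le Q\big]\le(1+\sqrt e)\sqrt{KD}\le3\sqrt{KD}.$$

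Sum over the $N$ steps. On the complementary event, use $\|F(Z_S)-F(Z_0)\|\le2$. ∎

### B.4 From a Typical View to a Bare Chain

Put $\lambda_0=\mu$ and $\lambda_k=\mathcal S_k[\nu_h]=\mathcal S_{k-1}[J_h]$ for $k\ge1$. The numbers $K_k$ are increasing and at least one, so Lemma 1 gives $\lambda_k\le K_k\mu$.

Fix $0\le k<L$. Let $\tau=\zeta$ if $k=0$, and $\tau=h+\zeta$ otherwise. By (3), $\lambda_k=\mathbb E_\tau\,\mathcal S_k[J_0P_\tau]$. We connect both $\lambda_k$ and $\lambda_{k+1}$ to the law

$$\lambda_k'=\mathbb E_\tau\,\mathcal S_k[J_hP_\tau].$$

**Move (a).** Start from $\lambda_k$ and grow only the $m$ parent branches of $v_k$, for time $h$. At time $s\le h$ the law is $\mathbb E_\tau\mathcal S_k[J_sP_\tau]$. By (3), this is at most $e^{mh}\lambda_k\le e^{mh}K_k\mu$. The final law is $\lambda_k'$.

**Move (b).** Start from $\lambda_{k+1}=\mathcal S_k[J_h]$ and grow the whole subtree at $v_k$ for an independent time $\tau$. Given $\tau$, Lemma 1 bounds every intermediate law by $e^\tau K_k\mu$. The final law is again $\lambda_k'$.

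Apply Lemma 3 to move (a) directly, and to move (b) conditionally on $\tau$. In the latter case, average using $\mathbb E[(1+\tau)e^{\tau/2}]<\infty$.

In both moves, the moving part grown for a further time $h$ is contained in a subtree at $v_k$ with law $\mathbb E_\tau J_hP_{\tau+h}$. By (3), this law is at most $e^{(m+2)h}\pi$. In this subtree $q\le2N_{L-k}$. By Lemma 2, for $Q\ge1$ the expected norm of the change in $F$ during either move is at most

$$C\sqrt{QK_kD}+CB^{L-k}(e^{-A}+1/Q).$$

For $\eta\in(0,1)$, choose

$$A=4(m+1)L^2+2\log(1/\eta),\qquad B=(m+1)A,\qquad Q=B^{L-k}/\eta .$$

We need three elementary bounds.

- Since $A^L\le(2L)^Le^{A/2}$, we have $B^Le^{-A}\le(2(m+1)L)^Le^{-A/2}\le\eta$.
- Since $1+y\le e^y$, we have $A^L\le(4(m+1)L^2)^L/\eta$.
- Since $k<L\le B$, we have $K_k\le C^LL^k\le C^LB^k$.

The last two give $QK_k\le(CL)^{2L}/\eta^2$. So the expected norm of the change in $F$ during each move is at most

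$$\omega=(CL)^L\sqrt D/\eta+C\eta.\tag{5}$$

Every move preserves the root's feature $x$. For $k\ge1$, the moves also preserve the list $W$ of the root's $m-1$ side branches. At both ends of these moves, the branch at $v_1$ is independent of $(x,W)$.

### B.5 Exchanging Ancestors with Descendants

Under $\lambda_L$, the view is determined by $x$, $W$ and an independent *arm* $\alpha$. The arm is a path $v_1,\dots,v_L$ with i.i.d. features, in which each of $v_1,\dots,v_{L-1}$ carries $m-1$ branches of law $\nu_h$. Nothing beyond $v_L$ is visible.

**Lemma 4.** *If $\alpha'$ is an independent copy of $\alpha$, then $\mathbb E\|F(x,W,\alpha)-F(x,W,\alpha')\|\le(CL)^L\sqrt D$.*

*Proof.* Form a tree $Y$ by attaching $W$, $\alpha$ and $\alpha'$ to a root with feature $x$, and then growing $W$ and all side branches of both arms for time $h$. The construction is symmetric in $\alpha$ and $\alpha'$.

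Now grow the whole tree $Z=(x,W,\alpha)$ for time $h$, and write $u_0$ for its root. Consider the following event: the vertices $v_1,\dots,v_{L-1}$ gain no children, and for $j=0,\dots,L-1$ the vertex $u_j$ gains exactly one child $u_{j+1}$.

This event constrains $2L-1$ vertices, whose degrees stay at most $m+1$. Each required birth has rate $m\ge1$. So on this event the birth times $0<t_1<\dots<t_L<h$ have density at least $e^{-(m+1)h(2L-1)}\ge c^L$.

Given these times, the old side branches grow freely and the $u_j$ have fresh features. The side branches of $u_j$ are independent with law $\nu_{h-t_j}$, which is at least $\frac12\nu_{2h}$ by (3). The side branches of $\alpha'$ in $Y$ have law $\nu_{2h}$. Integrating over the birth times, we find that given $Z$, the law of the grown view is at least

$$\frac{(ch)^L\,2^{-(m-1)L}}{L!}$$

times the conditional law of the view of $Y$. Since $\lambda_L\le K_{L-1}\mu$ by Lemma 1,

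$$\mathbb E\|F(x,W,\alpha)-H(Y)\|^2\le C^L(L!)^2D .$$

By symmetry, the same bound holds with $\alpha'$ in place of $\alpha$. The triangle inequality and Cauchy–Schwarz finish the proof. ∎

### B.6 Completing the Proof

For a random tree $Z$ with law $\lambda$ and side information $X$, let

$$\operatorname{sp}(\lambda\mid X)=\mathbb E\|F(Z)-F(Z')\|,$$

where $Z'$ is a conditionally independent copy of $Z$ given $X$. A move that preserves $X$ changes this quantity by at most $2\omega$. To see this, run two conditionally independent copies of the move and use the triangle inequality.

Since $\|F\|\le1$, the two moves with $k=0$ give

$$V=\tfrac12\mathbb E\|F(T_0)-F(T_0')\|^2\le\operatorname{sp}(\lambda_0\mid x)\le\operatorname{sp}(\lambda_1\mid x)+4\omega ,$$

where $T_0'$ is a conditionally independent copy of $T_0$ given $x$.

Under $\lambda_1=J_h$, the root has $m$ i.i.d. branches, and $F$ is symmetric in them. Resampling them one at a time gives $\operatorname{sp}(\lambda_1\mid x)\le m\operatorname{sp}(\lambda_1\mid x,W)$. The remaining moves and Lemma 4 give

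$$\operatorname{sp}(\lambda_1\mid x,W)\le\operatorname{sp}(\lambda_L\mid x,W)+4(L-1)\omega\le(CL)^L\sqrt D+4(L-1)\omega .$$

By (5), there is a constant $C_0\ge1$, depending only on $m$, such that

$$V\le(CL)^L\sqrt D/\eta+C_0L\eta .$$

If $V=0$, (2) is trivial. Otherwise take $\eta=V/(2C_0L)$. This gives $V^2\le(CL)^L\sqrt D$, which is (2). ∎

## Appendix C. Proof for Theorem 2

Put $r=L-1$. A path is *ascending* if each step goes to a parent, and *descending* if each step goes to a child. Its *weight* at time $t$ is the product of the degrees of its nodes in $\mathcal G_t$. Let $\mathcal B$ be the event that some ascending path from $i$, with between $0$ and $r$ steps, ends in $\{1,\dots,L+1\}$.

**Step 1: A failure produces an inverted chain.** We make two claims, each by induction on $j$. The case $j=1$ is immediate from (1).

First, suppose $e$ joins $u$ to a child of $u$, and no ascending path from $u$ with at most $j$ nodes reaches node 1. Then $z_j(u,e)$ is at least the smallest weight of an ascending path with $j$ nodes starting at $u$. Indeed, all $m$ parent edges of $u$ occur in (1), so $\max^{(m)}$ is at least the smallest of their messages.

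Second, suppose $e$ is a parent edge of $u$. Then $z_j(u,e)$ is at most the largest weight of a descending path with $j$ nodes starting at $u$, read as $0$ if there is none. Indeed, only $m-1$ parent edges of $u$ occur in (1), so $\max^{(m)}$ is either zero or at most the message from some child.

The selection at $i$ is correct whenever each message from a parent strictly exceeds each message from a child. Outside $\mathcal B$, a failure at time $t$ therefore yields a chain

$$L+2\le i_1<\dots<i_{2r+1}\le t,\qquad i_{r+1}=i,$$

in which each $i_j$ is a parent of $i_{j+1}$ and

$$\prod_{j>r+1}d_t(i_j)\ \ge\ \prod_{j\le r}d_t(i_j).\tag{6}$$

**Step 2: Drift identities.** Let $\gamma_k(d)=\Gamma(d+k)/\Gamma(d)$ for $d+k>0$. Then

$$\gamma_k(d+1)=(1+k/d)\,\gamma_k(d),\qquad d\,\gamma_k(d+1)=\gamma_{k+1}(d).$$

Consider one edge draw with normalizer $S$, and a product $\prod_u\gamma_{k_u}(d(u))$ over nodes older than the drawing node. The identities have two consequences.

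- **(I)** The conditional mean of the product after the draw is $1+\sum_uk_u/S$ times its value before the draw.
- **(II)** Restricted to the event that the draw hits $u$, this conditional mean is $1/S$ times the product before the draw with $k_u$ replaced by $k_u+1$. For the node $u$, this requires only $d(u)+k_u+1>0$.

**Step 3: Reaching the first nodes is unlikely.** Node $a\ge2$ has degree $m$ in $\mathcal G_a$, and the draws of node $t$ have $S\ge2m(t-2)$. Apply (I) to $\gamma_1(d)=d$. Given $\mathcal G_a$, the mean degree of $a$ up to time $b>a$ is at most $C\sqrt{b/a}$. So $a$ is a parent of $b$ with conditional probability at most $C/\sqrt{ab}$. The same bound holds unconditionally for $a=1$, which has degree $m$ in $\mathcal G_2$.

By successive conditioning, these bounds multiply along a path. Moreover,

$$\sum_{a<b}a^{-1/3}(ab)^{-1/2}\le6\,b^{-1/3}.$$

Hence the sum of $(\text{endpoint})^{-1/3}$ over all ascending paths of $j$ steps from $i$ has mean at most $C^ji^{-1/3}$. Markov's inequality gives

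$$\mathbb P(\mathcal B)\le(L+1)^{1/3}\sum_{j=0}^rC^ji^{-1/3}\le C^Li^{-1/3}.\tag{7}$$

**Step 4: One chain, at all times.** Fix indices $L+2\le i_1<\dots<i_{2r+1}$ with $i_{r+1}=i$. Assign the exponents

$$k_j=-\tfrac32\ \ (j\le r),\qquad k_{r+1}=0,\qquad k_j=\tfrac32\ \ (j>r+1).$$

For $1\le j\le2r$, put $j^*=\min(j,2r+1-j)$ and $p_j=\frac34j^*-\frac12$. Then

$$k_1+\dots+k_j+1=-2p_j,\qquad j^*/4\le p_j\le r .$$

For $t\ge i_j$, define $\Pi_j(t)=\prod_{l<j}\gamma_{k_l}(d_t(i_l))$ on the event that $i_l$ is a parent of $i_{l+1}$ for all $l<j$, and $\Pi_j(t)=0$ otherwise. On this event the degrees involved are at least $m+1\ge2$, so the product is well defined. Let $w_j=\mathbb E\,\Pi_j(i_j)$, so that $w_1=1$. We claim that

$$w_{j+1}\le\frac C{i_{j+1}}\Big(\frac{i_j}{i_{j+1}}\Big)^{p_j}w_j .\tag{8}$$

Follow the process $\Pi_j\cdot\gamma_{k_j+1}(d(i_j))$ draw by draw. At time $i_j$ its mean is $\gamma_{k_j+1}(m)\,w_j\le Cw_j$. By (I), each later draw multiplies its mean by $1-2p_j/S\le e^{-2p_j/S}$. The draws of node $t$ have $S\le2m(t-1)$. So the nodes strictly between $i_j$ and $i_{j+1}$ contribute a factor of at most

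$$\Big(\frac{i_j}{i_{j+1}-1}\Big)^{p_j}\le e\,\Big(\frac{i_j}{i_{j+1}}\Big)^{p_j},$$

where we used $p_j\le i_{j+1}-1$.

Now take a union bound over which of the $m$ draws of $i_{j+1}$ hits $i_j$. By (II), this draw contributes a factor $1/S\le1/(m\,i_{j+1})$, because $i_{j+1}\ge4$. It also changes the exponent at $i_j$ from $k_j+1$ to $k_j$. The other draws of $i_{j+1}$ do not increase the mean, since the total exponent is negative both before and after. This proves (8).

The exponents $k_1,\dots,k_{2r+1}$ sum to zero. By (I),

$$M_t=\Pi_{2r+1}(t)\,\gamma_{3/2}(d_t(i_{2r+1})),\qquad t\ge i_{2r+1},$$

is a nonnegative martingale. Log-convexity of $\Gamma$ gives $\gamma_{3/2}(d)\ge d^{3/2}$ for $d\ge1$, and $\gamma_{-3/2}(d)\ge d^{-3/2}$ for $d\ge2$. So if the chain is present and (6) holds at time $t$, then $M_t\ge1$. By the maximal inequality and (8), the probability that this happens at any time is at most

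$$\gamma_{3/2}(m)\,w_{2r+1}\le C^r\prod_{j=1}^{2r}\frac1{i_{j+1}}\Big(\frac{i_j}{i_{j+1}}\Big)^{p_j}.\tag{9}$$

**Step 5: Summing over chains.** For $p>0$, comparison with integrals gives

$$\sum_{a:\,a<b}\frac1b\Big(\frac ab\Big)^p\le\frac1p,\qquad\sum_{b:\,b>a}\frac1b\Big(\frac ab\Big)^p\le\frac1p .$$

Sum (9) over $i_1,i_2,\dots,i_r$ in this order using the first bound. Then sum over $i_{2r+1},i_{2r},\dots,i_{r+2}$ in this order using the second. As $j$ runs from $1$ to $2r$, the index $j^*$ takes each value in $\{1,\dots,r\}$ twice. The total is therefore at most

$$C^r\prod_{j=1}^{2r}\frac1{p_j}\le C^r\Big(\frac{4^r}{r!}\Big)^2\le(C/L)^{2L}.$$

Adding (7) proves the theorem. ∎

## Appendix D. Proofs for Theorems 3 and 4

**Proof for Theorem 4.** Projection onto the unit ball does not increase the error, so assume $F$ is bounded. If $\mathcal E_n(F)\ge\sigma_n^2/4$, the lower bound holds because $\sigma_n\le1$. Otherwise, the triangle inequality in $L^2$ gives

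$$\sqrt{V_n(F)}\ge\sigma_n-\sqrt{\mathcal E_n(F)}\ge\sigma_n/2.\tag{10}$$

The labels do not change, so $\ell_{n,2n}(F,H)\le2\mathcal E_n(F)+4\mathcal E_{2n}(H)$. The lower bound now follows from Theorem 1.

For the upper bound, DEPOT outputs $y_i$ whenever its selection is correct, and its squared error is at most $4$ otherwise. Average Theorem 2 over $i\le t$, counting node 1 as a failure. ∎

**Proof for Theorem 3.** The lower bound follows from Theorem 1 with $H=F$, and holds for every $L\ge1$.

For the upper bound, the features have a density, so there is a function $\chi$ with values $\pm1$ and $\mathbb E\chi(x_1)=0$. Let $F$ be DEPOT with readout $\prod_{j=1}^m\chi(x_{u_j})$. Averaging Theorem 2 over $i\le n$ gives

$$\sup_{t\ge n}\ell_{n,t}(F,F)\le(C/L)^{2L}+C^Ln^{-1/3}.$$

It remains to check that $F$ is admissible. Let $y_i$ be this readout evaluated at the true parents of $i$, with $y_1=0$. The local limit is a tree, so a uniform node has $m$ distinct parents with probability tending to one. Given distinct parents, $y_i$ is a uniform sign independent of $x_i$. Thus $\sigma_n\to1$. The first inequality in (10) and Theorem 4 give

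$$\liminf_n\sqrt{V_n(F)}\ge1-(C/L)^L,$$

which exceeds $\sqrt v$ for $L\ge L_0(m,v)$.

Together, the two bounds give $\log(1/\Delta(L,v))=2L\log L+O(L)$. Inverting this relation gives the statement about depth. ∎

## Appendix E. Related Work

### E.1 Distortion and Depth of Graph Neural Networks

The closest work is Lu et al. (2024), from which we take the notion of distortion and the question of its inevitability. Shahane et al. (2025) extend this notion from nodes to class prototypes. Stability theory, such as Gama et al. (2020), gives upper bounds on the effect of small graph perturbations for specified architectures. For temporal graph generation, Li et al. (2026) bound the error of any drift corrector from below by a conditional variance. Theorem 1 can be read as a quantitative lower bound on a different conditional variance, that of an old representation given the new view.

Treating a GNN as an arbitrary local algorithm follows Loukas (2020). On static contextual stochastic block models, Baranwal (2026) uses local limits to obtain geometric rates in the depth for a specified classifier, along with a depth-independent error floor. Our rate concerns a growing graph and the best model at each depth, and it is factorial.

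### E.2 Inferring the History of Growing Graphs

Sreedharan et al. (2019) recover temporal information by peeling an entire snapshot. Root finding in growing trees is studied by Bubeck et al. (2017), by Timár et al. (2020) through message passing over the whole tree, and by Contat et al. (2023) through the degrees of adjacent nodes. Theorem 2 differs in fixing the number of rounds and requiring correctness at all future times.

Several of our tools are borrowed. The use of an $m$-th largest message resembles max-product updates for $b$-matching (Huang and Jebara, 2007). The Gamma-ratio martingales are of the kind used by Móri (2005), and the path estimate in Step 3 of Appendix C goes back to Bollobás and Riordan (2004). The limit in Appendix B is the Pólya point tree of Berger et al. (2014). Bounding a variance by a sequence of small moves follows the canonical-path approach to Poincaré inequalities (Diaconis and Stroock, 1991).
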